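# Causal Structure Identification in the Presence of Latent Variables: A Complete Equivalence Criterion for Bow-Free Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn the causes and effects of a target in the presence of latent variables usually aim at the partial ancestral graph, which records what conditional independence reveals. Latent variable models also impose other equalities and inequalities, so the real limit of observational data is *observational equivalence*: two structures generate the same set of distributions. We characterize this relation for all bow-free semi-Markovian diagrams, with any number of discrete variables and unrestricted mechanisms. After one local reduction rule is exhausted, two such diagrams are equivalent exactly when their DAGs, with the confounders drawn as vertices, are Markov equivalent. The surviving confounders therefore determine as much of the structure as if they had been measured. The criterion takes cubic time to check. It also determines exactly which direct causes and effects of a target are shared by all equivalent diagrams. In particular, if every variable is confounded with at least two others, the diagram is unique in this class, even when it implies no conditional independence.

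## 1 Introduction

A basic question in causal discovery is which features of a causal structure are determined by the distributions it can generate. Without latent variables, Verma and Pearl (1990) gave the answer: the skeleton and the V-structures.

With latent variables, the usual substitute is the partial ancestral graph (PAG) returned by FCI (Spirtes et al., 2000; Zhang, 2008). Xie et al. (2024) proposed the MMB-by-MMB algorithm to recover the part of the PAG around a target. They note that some causes and effects remain undetermined, and they suggest background knowledge or interventions as remedies.

An undetermined mark in a PAG need not be undetermined by the observational model, because a PAG ignores Verma constraints and Bell-type inequalities. To know which ambiguities are unavoidable, one must decide when two latent variable models are equal. Evans (2023) lists this as an important open problem. The published classification is complete for three observed variables and partial for four (Ansanelli et al., 2026).

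We solve the problem for bow-free semi-Markovian diagrams. In these, each confounder affects two variables, and a directly confounded pair has no directed edge. Our contributions are the following.

1. We prove a necessary and sufficient graphical criterion for observational equivalence, with no bound on the size or density of the diagrams.
2. We determine exactly which direct causes, direct effects and confounded neighbors of a target are common to all equivalent diagrams.
3. We give polynomial-time algorithms for both tasks.

## 2 Related Works

**Equivalence under conditional independence.** Ali et al. (2009) characterize Markov equivalence of maximal ancestral graphs, and Zhang (2008) gives complete orientation rules. Xie et al. (2024) and Li et al. (2026) learn the resulting marks locally. Observational equivalence is a strictly finer relation.

**Equivalence of marginal models.** Henson et al. (2014) and Evans (2016) give model-preserving graph transformations, and our reduction rule is a special case of them. Evans (2018) describes the equality constraints of discrete models. Particular graphs can be separated by e-separation (Evans, 2012), inflation (Wolfe et al., 2019) or enumeration of supports (Khanna et al., 2023). The closest work is that of Ansanelli et al. (2026), who combine such tools to classify small graphs. They allow bows and confounders with more than two children.

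**Bow-free diagrams.** This class is standard in linear modeling (Brito and Pearl, 2002). It contains all ancestral graphs without undirected edges, and it represents every nested Markov model (Shpitser et al., 2018). For linear Gaussian mechanisms, Nowzohour et al. (2017) give separate necessary and sufficient conditions for equivalence, and van Ommen (2024) decides equivalence up to inequality constraints.

We know of no earlier complete criterion for nonparametric equivalence in this class.

## 3 Preliminaries

### 3.1 Graph Terminology and Notations

**Diagrams.** A *diagram* $G$ on a finite set $\mathbf O$ has directed and bidirected edges, no directed cycle, and at most one edge between any two vertices. The last condition is *bow-freeness*, and it is assumed throughout.

We write $Pa(v)$ for the parents of $v$ and $Sp(v)=\{u:u\leftrightarrow v\}$ for its spouses. A *root* has no parents. A *district* is a connected component of the bidirected edges. An *unshielded collider* is a triple $a\,*\!\!\to v\leftarrow\!\!*\,b$ with $a,b$ nonadjacent. The subgraph induced by $\mathbf S$ is $G[\mathbf S]$.

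**Explicit DAG.** The DAG $D(G)$ replaces each edge $u\leftrightarrow v$ by $u\leftarrow L_{uv}\to v$, where $L_{uv}$ is a new vertex.

**Standard facts.** Two DAGs are *Markov equivalent* if they have the same skeleton and V-structures. The same distributions then factorize according to both (Verma and Pearl, 1990). The *CPDAG* of a class directs the edges on which all members agree, and it is computable in polynomial time (Meek, 1995). For each vertex, some member of the class gives that vertex only its CPDAG parents (Maathuis et al., 2009, Lemma 3.1).

### 3.2 Problem Definition

A *realization* of $G$ consists of mutually independent variables $U_v$ and $L_{uv}$, one for each vertex and each bidirected edge, together with equations

$$X_v=f_v(X_{Pa(v)},\Lambda_v),\qquad \Lambda_v=\big(U_v,(L_{uv})_{u\in Sp(v)}\big).$$

The observed variables $X_v$ have arbitrary finite state spaces. The *model* $\mathcal M(G)$ is the set of laws of $X$ obtained in this way.

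The latent variables may be taken finite (Rosset et al., 2018). Indeed, the law of $X$ is affine in the law of each latent variable. By Carathéodory's theorem, each in turn needs no more values than $X$ has.

Two diagrams are *equivalent* if $\mathcal M(G)=\mathcal M(H)$. An edge is *invariant* for $G$ if it occurs in every diagram equivalent to $G$.

**Goal.** Decide equivalence from the graphs, and find all invariant edges at a target $T$.

## 4 Reduce-and-Orient Algorithm

**Basic idea.** We first remove each confounder that a directed edge can imitate. We then treat the remaining confounders as observed. All proofs are in Appendix A.

### 4.1 Principle of the Algorithm

The algorithm rests on three questions.

- **Q1.** Which confounders can be removed?
- **Q2.** When do the remaining structures have the same model?
- **Q3.** Which edges at a target are invariant?

**Definition 1.** An edge $u\leftrightarrow v$ is *removable at $u$* if $Sp(u)=\{v\}$ and $Pa(u)\subseteq Pa(v)$. A diagram with no removable edge is *reduced*.

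**Theorem 1 (Reduction; cf. Henson et al., 2014; Evans, 2016).** *If $u\leftrightarrow v$ is removable at $u$, replacing it by $u\to v$ gives an equivalent diagram.*

Repeating this step in any order gives a reduced diagram $G^*$, which we call a *reduction* of $G$.

**Example 1.** Take $A\to B$ and $A\leftrightarrow C\leftrightarrow B$. We may replace $A\leftrightarrow C$ by $A\to C$, and then $B\leftrightarrow C$ by $B\to C$. The result is a complete DAG, so the original diagram has no testable implication.

Our main theorem shows that no other confounder can be removed, and it answers Q2.

**Theorem 2 (Observational Equivalence).** *Let $G^*$ and $H^*$ be any reductions of diagrams $G$ and $H$ on $\mathbf O$. The following are equivalent.*

- **S1.** $\mathcal M(G)=\mathcal M(H)$.
- **S2.** *$G^*$ and $H^*$ have the same adjacencies, unshielded colliders and bidirected edges, and every vertex with a spouse has the same parents in both.*
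- **S3.** *$D(G^*)$ and $D(H^*)$ have the same vertices and are Markov equivalent.*

**Remark 1.** The separating distributions in the proof use at most five values per variable. Equality of the models on five-element state spaces therefore implies equality on all finite state spaces.

The next theorem answers Q3.

**Theorem 3 (Direct Causes and Effects).** *Let $\mathcal E$ be the CPDAG of $D(G^*)$, and let $V,T\in\mathbf O$.*

1. *$V\to T$ is invariant if and only if $\mathcal E$ contains $Z\to V\to T$ for some observed or latent $Z$ that is not adjacent to $T$ in $\mathcal E$.*
2. *$V\leftrightarrow T$ is invariant if and only if it is an edge of $G^*$.*
3. *$V\to T$ occurs in some equivalent diagram if and only if $\mathcal E$ contains $V\to T$ or $V-T$.*

**Corollary 1.** *If every vertex of $G$ has at least two spouses, no other diagram is equivalent to $G$.*

**Example 2.** Let $A\to B$ and $C\to D$, and join each of $A,B$ to each of $C,D$ by a bidirected edge. This ancestral graph implies no conditional independence, so every mark in its PAG is a circle. By Corollary 1, all six edges are invariant.

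**Remark 2.** These results concern models. A single distribution can belong to several inequivalent models, since a complete DAG fits everything. What Theorem 2 guarantees is that, when S2 fails, one of the diagrams generates a distribution at positive distance from the model of the other.

### 4.2 The Procedure

**Algorithm 1: Reduce-and-Orient**

*Input:* a diagram $G$ and a target $T$.

1. Replace removable edges until a reduction $G^*$ is reached.
2. Compute the CPDAG $\mathcal E$ of $D(G^*)$.
3. Report $V$ as a direct cause if $\mathcal E$ contains $Z\to V\to T$ with $Z,T$ nonadjacent.
4. Report $V$ as a direct effect if $\mathcal E$ contains $Z\to T\to V$ with $Z,V$ nonadjacent.
5. Report the spouses of $T$ in $G^*$ as confounded with $T$.

By Theorem 3, the output is exactly the set of invariant edges at $T$.

### 4.3 Complexity of the Algorithm

Let $N=|\mathbf O|$. Each replacement leaves one more vertex without spouses, so there are at most $N$ replacements. Each is found in $O(N^2)$ time, and S2 can be checked in $O(N^3)$ time. Equivalence is thus decidable in $O(N^3)$ time. Since $D(G^*)$ has $O(N^2)$ vertices, Algorithm 1 is also polynomial.

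## 5 Conclusion and Further Work

For bow-free semi-Markovian diagrams, observational equivalence has just two sources: removable confounders and ordinary Markov equivalence of the explicit DAG. This fixes which direct causes and effects the observational model determines within the class.

The proof does not cover bows or confounders with three or more children, and invariance is claimed only against diagrams in the class. Extending the criterion, and turning the separating distributions into practical finite-sample tests, remain for further work.

## A Proofs

The main work is Lemma 3, which builds a distribution that a reduced diagram cannot generate. It borrows four ideas:

- certifying the origin of a bit by perfect correlation (Fritz, 2012);
- the box of Popescu and Rohrlich (1994);
- rare spot checks, as in device-independent protocols (e.g., Vazirani and Vidick, 2012);
- freezing a variable at a likely value (Evans, 2012).

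### A.1 Basic Tools

A *configuration* of a realization assigns a value of positive probability to every latent variable. Any coordinatewise mixture of configurations is a configuration, so its output lies in the support. We say that $v$ *shows* its value $X_v$.

**(T1) Compactness.** For fixed state spaces, a model is compact. This follows from the bound on latent cardinalities in Section 3.2.

**(T2) Restriction.** A law on $\mathbf S$ lies in $\mathcal M(G[\mathbf S])$ if and only if its extension by constants lies in $\mathcal M(G)$. To see this, substitute the constants and absorb the variables of edges leaving $\mathbf S$ into the errors. Hence equivalence passes to induced subgraphs.

**(T3) Common functions.** A quantity that is a function of each of several sets of latent coordinates is a function of their intersection. In particular, a function of both $\Lambda_u$ alone and $\Lambda_v$ alone is a function of $L_{uv}$. It is constant if $u,v$ are not spouses.

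**(T4) Steering.** Suppose no spouse of $v$ is an ancestor of $v$. In any configuration, by changing only $\Lambda_v$, we can make $v$ show any value that co-occurs with the current values of its parents. Indeed, copy $\Lambda_v$ from a configuration where these values co-occur. No proper ancestor of $v$ is affected.

**(T5) Layering.** Start from a law in $\mathcal M(H)$. Let each vertex append a component computed from its old value, its parents' old and new values, and fresh latent variables arranged according to $H$. The new law is in $\mathcal M(H)$.

**Lemma 1.** *Equivalent diagrams have the same adjacencies, unshielded colliders and bidirected triangles.*

*Proof.* The *common-bit law* on $\mathbf S$ makes all vertices show the same fair bit. It lies in $\mathcal M(G[\mathbf S])$ exactly when $G[\mathbf S]$ has one root, or has exactly two roots and they are spouses. Necessity follows from (T3) applied to the roots. For sufficiency, every other vertex copies a parent.

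This law is therefore impossible on a pair exactly when the pair is nonadjacent. It is impossible on an unshielded triple exactly when the triple is a collider. It is impossible on a complete triple exactly when all three edges are bidirected. ∎

### A.2 Proof of Theorem 1

Let $G'$ be the new graph. A directed path from $v$ to $u$ would pass through a parent of $u$, which is also a parent of $v$. No such path exists, so $G'$ is acyclic.

Given a realization of $G'$, put $U_u$ into $L_{uv}$. Then $v$ can recompute $X_u$ in $G$.

Conversely, in a realization of $G$, only $u$ and $v$ read $L_{uv}$, and $u$ reads no other edge variable. In the factorization, substitute

$$p(\ell)\,p(x_u\mid \ell,x_{Pa(u)})=p(x_u\mid x_{Pa(u)})\,p(\ell\mid x_u,x_{Pa(u)}).$$

In $G'$, vertex $v$ sees $X_u$ and $X_{Pa(u)}$, so it can draw $\ell$ privately from the last factor. ∎

### A.3 Two Gadgets

We use two patterns on vertices $w,y,m$. Each has a *gadget*, which takes an input bit $s$ and fresh independent fair bits $a,r$, and produces one component for each vertex.

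| Pattern | Edges | $w$ | $y$ | $m$ |
|---|---|---|---|---|
| I | $w\leftrightarrow m\leftrightarrow y$, $\ w\to y$ | $sa$ | $a$ | $a$ |
| II | $w\to y\to m$, $\ w\leftrightarrow m$ | $a$ | $r$ | $a\oplus sr$ |

A vertex is *silent* if its value carries the special symbol $\star$. A *base law* $P$ is one in which, always,

- $y$ and $m$ are both silent or both not silent;
- either $w$ shows a bit $s$, or all three vertices are silent.

We write $P^+$ for the law in which each non-silent vertex among the three appends its gadget component.

**Lemma 2.** *Let $w,y,m$ be pairwise adjacent in $H$, and let $P\in\mathcal M(H)$ be a base law. Then $P^+\in\mathcal M(H)$ in the following cases.*

- *Gadget I: $H$ contains $m\to w$, $y\to w$, $m\to y$ or $y\to m$.*
- *Gadget II: $H$ contains $m\to w$, or it contains $w\leftrightarrow m$ together with $y\to w$ or with $w\to y\leftarrow m$.*

*Proof.* We use (T5), and first suppose that no vertex is silent.

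*Gadget I.* If $m$ or $y$ is a parent of $w$, then $m$ and $y$ share $a$ along their edge, and $w$ reads it. Otherwise assume $m\to y$, the case $y\to m$ being symmetric. If $w\leftrightarrow m$, put $a$ on that edge. If $w\to m$, let $w$ draw its own bit, and let $m$ copy it when $s=1$ and draw a fresh bit when $s=0$. In both cases $y$ copies $m$.

*Gadget II.* Write $e=a\oplus sr$. Then $e,r$ are independent fair bits and $a=e\oplus sr$. In every listed case $w$ can learn $e$ from its edge with $m$. If $y\to w$ or $y\leftrightarrow w$, it also learns $r$, and we are done. Otherwise $w\to y$, and either $m\to y$, or $m\to w$ and $m\leftrightarrow y$. So $y$ can learn $e$ too. Let $w$ draw $r$ privately, and let $y$ show $a\oplus e$ when $s=1$ and a fresh bit when $s=0$.

If only $y$ and $m$ are silent, $w$ replaces any component it would have read from them by a fresh fair bit. ∎

**Lemma 3.** *Let $G$ be reduced and contain Pattern I or II. There are a set $\mathbf S\supseteq\{w,y,m\}$ and a base law $P\in\mathcal M(G[\mathbf S])$ such that $P^+\notin\mathcal M(G[\mathbf S])$ for the corresponding gadget.*

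*For Pattern I, at most one vertex $b\in\mathbf S$ lies outside the district of $m$. Such a vertex is not a parent of the whole district, and it has a child $h\in\mathbf S$ whose value determines $X_b$.*

### A.4 Proof of Lemma 3

Each gadget is impossible in its own pattern if $s$ is an external input hidden from $m$. We use the rest of the diagram to imitate such an input.

#### Step 1: Probes

A *probe* $(\mathbf A,h,k,Q)$ consists of spouses $h,k\in\mathbf A$ and two laws $Q_0,Q_1$ on $\mathbf A$ such that $X_h$ reveals the index $s$. It is *solvable* if some realization of $G[\mathbf A]$ produces $Q_s$ for both values of $s$, when every vertex except $k$ receives $s$ as an extra argument. The latent laws may not depend on $s$.

**Claim 1.** *The following operations preserve unsolvability.*

- **Relay.** *Suppose $p\notin\mathbf A$, $p\to h$ and $p\leftrightarrow k$. Form $(\mathbf A\cup\{p\},p,k,Q')$ by letting $p$ show $s$.*
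- **Check.** *Suppose $x\notin\mathbf A$, $x\leftrightarrow h$, and $x,h$ are roots of $G[\mathbf A\cup\{x\}]$. Form $(\mathbf A\cup\{x\},x,h,Q')$. Under $Q'_s$, a bit $\tau$ is fair, $\mathbf A$ has law $Q_\tau$, and $x$ shows $(s,s\tau)$.*

*Proof.* Suppose the new probe is solved. For Relay, substitute $s$ for $X_p$ in the children of $p$, which do not include $k$. Absorb the edge variables of $p$ into errors. This solves the old probe.

For Check, $\tau$ is a function of $\Lambda_h$, because $h$ is a root and does not receive $s$. Taking $s=1$ shows that it is also a function of $\Lambda_x$. So $\tau=\varphi(L_{xh})$ by (T3). Now fix $s=0$, which makes $x$ constant, and delete $x$. Give $\tau$ to $h$, and let $h$ draw $L_{xh}$ privately, conditional on $\varphi(L_{xh})=\tau$. This solves the old probe. ∎

The *gadget probe* is $(\{w,y,m\},w,m,Q)$, where $w$ shows $s$ and the gadget is appended. It is unsolvable in both patterns.

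In Pattern I, consider the *trivial probe* $(\{m,y\},m,y,Q)$ in which both vertices show the input. It is unsolvable because $y$ is a root that does not receive the input. The gadget probe arises from it by Check with $x=w$.

In Pattern II, fix $\Lambda_w$ and $\Lambda_m$. For either $s$, both values of $r$ can be reached by changing $U_y$. Thus $f_m(0,\Lambda_m)\oplus f_m(1,\Lambda_m)=s$ for both $s$, which is impossible.

**Claim 2.** *Let $(\mathbf A,h,k,Q)$ be unsolvable. Let $R_\varepsilon$ be laws on $\mathbf S\supseteq\mathbf A$, with fixed state spaces, in which $h$ shows a fair bit $\tau$. Assume the following.*

1. *Outside an event of probability $\varepsilon$ independent of $\tau$, the set $\mathbf A$ has law $Q_\tau$ and the vertices of $\mathbf S\setminus\mathbf A$ show fixed values.*
2. *In every realization of $R_\varepsilon$ in $G[\mathbf S]$, $\tau$ is a function of one edge variable $L$ whose edge does not meet $k$.*

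*Then $R_\varepsilon\notin\mathcal M(G[\mathbf S])$ for all small $\varepsilon>0$.*

*Proof.* Take a realization of $R_\varepsilon$ and freeze the vertices outside $\mathbf A$ at their fixed values. This changes the output with probability at most $\varepsilon$. Replace $L$ by a pair $(L^0,L^1)$, where $L^i$ has the law of $L$ given $\tau=i$. Supply $\tau$ externally, and let the endpoints of the edge use $L^\tau$.

We obtain a realization of $G[\mathbf A]$ with an added root $\tau$ pointing to every vertex except $k$. Its law is within $\varepsilon$ in total variation of the law with $\tau$ fair and $X_{\mathbf A}\sim Q_\tau$. If this held for arbitrarily small $\varepsilon$, then (T1) would make the probe solvable. ∎

#### Step 2: Choosing the vertices

For spouses $h,k$, an *exit* of $(h,k)$ is a vertex $b$ of one of two kinds:

- a *parent exit*, $b\in Pa(h)\setminus(Pa(k)\cup Sp(k))$;
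- a *spouse exit*, $b\in Sp(h)\setminus(Pa(k)\cup\{k\})$.

Start from the gadget probe. Suppose $Sp(h)=\{m\}$ and $(h,m)$ has no exit. Since $G$ is reduced, $h$ has a parent $p\notin Pa(m)$, and $p$ must be a spouse of $m$. Apply Relay to $p$, and repeat while these conditions hold. By acyclicity each $p$ is new, and the process stops at some $h=c$.

We now have a directed path $c\to\cdots\to w\to y$, possibly with $c=w$. Let $\mathbf Y$ be its vertices other than $c$. Every vertex of $\mathbf Y\setminus\{y\}$ has $m$ as its only spouse.

If some spouse $x\ne m$ of $c$ has a parent in $\mathbf Y$, go to Step 3. In the rest of this step, assume there is none. Then $y$ is not a spouse of $c$, since $y$ is either a child of $c$ or has the parent $w\in\mathbf Y$.

Put $c_0=m$ and $c_1=c$. While $(c_i,c_{i-1})$ has no exit, let $c_{i+1}$ be the first element of $Sp(c_i)\setminus\{c_{i-1}\}$ in a fixed topological order. Then $c_{i+1}\to c_{i-1}$, and no parent of $c_{i+1}$ is a spouse of $c_i$.

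The set from which we choose is nonempty. For $i=1$ this holds because the relays stopped. For $i\ge2$, the absence of an exit gives $Pa(c_i)\subseteq Pa(c_{i-1})$, so reducedness gives $c_i$ a second spouse. As $c_{i+2}\to c_i$, the process ends at some $n\ge1$, and $(c_n,c_{n-1})$ has an exit.

Let $\mathbf A=\mathbf Y\cup\{c_0,\dots,c_n\}$. If $n\ge2$, the following hold.

- **(F1)** $Pa(c_1)\subseteq Pa(m)\cup Sp(m)$. Every spouse of $c_1$ other than $m$ is a parent of $m$ and has no parent in $\mathbf Y$.
- **(F2)** For $2\le i<n$, $\ Pa(c_i)\cup(Sp(c_i)\setminus\{c_{i-1}\})\subseteq Pa(c_{i-1})$.
- **(F3)** The $c_i$ are distinct and lie outside $\mathbf Y$. For $i\ge1$, the parents of $c_i$ in $\mathbf A$ are exactly the $c_j$ with $j\ge i+2$.
- **(F4)** Within $\mathbf A$, $m$ has no child, and $y$ has no child other than possibly $m$. Moreover, $y$ is a spouse of none of $c_1,\dots,c_{n-1}$, and $m$ is a spouse of none of $c_2,\dots,c_{n-1}$.

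Facts (F1) and (F2) restate the construction. They give $c_j\to c_i$ for $1\le i\le j-2$. So each $c_j$ with $j\ge3$ is a parent of $c_1$. It therefore lies outside $\mathbf Y\cup\{m\}$ and has no parent there, by acyclicity, bow-freeness and (F1). The same holds for $c_2$, by (F1) and because $c_1$ has no spouse in $\mathbf Y$. This proves (F3), and the statements about children in (F4) follow. Finally, if $y$ or $m$ were a spouse of $c_i$ with $2\le i<n$, then (F2) would make it a parent of $c_1$, which is impossible.

By (F3), we may apply Check to $c_2,\dots,c_n$ in turn. For every $n\ge1$ we obtain an unsolvable probe $(\mathbf A,h,k,Q)$ with $h=c_n$ and $k=c_{n-1}$, where $h$ has no parent in $\mathbf A$. Step 4 uses this probe.

#### Step 3: A spouse $x$ of $c$ has a parent in $\mathbf Y$

Here the probe is $(\mathbf A,c,m,Q)$ with $\mathbf A=\mathbf Y\cup\{c,m\}$. Either $x=y$ or $x\notin\mathbf A$. Put $\mathbf S=\mathbf A\cup\{x\}$, and let $o$ be the first vertex of $\mathbf Y$ on the path.

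Define $R_\varepsilon$ as follows. Draw a fair bit $\tau$ and draw $X_{\mathbf A}$ from $Q_\tau$. If $x\notin\mathbf A$, it shows $0$. On an independent event $C$ of probability $\varepsilon$, the vertices of $\mathbf Y\cup\{m\}$ other than $x$ instead show $\star$, and $x$ shows $(\star,\tau)$.

This law is $P^+$ for a base law $P\in\mathcal M(G[\mathbf S])$. To realize $P$, put $\tau$ on $L_{cx}$ and pass it down to $w$. The coin for $C$ is shared by $o$ and $m$ along their edge, and is passed through $\mathbf Y$ to $x$.

Now consider any realization of $R_\varepsilon$ in $G[\mathbf S]$. The vertex $c$ is a root, so $\tau$ is a function of $\Lambda_c$. The only parent of $o$ is $c$. Neither $c$ nor $x$ is a spouse of $o$: either $Sp(o)=\{m\}$, or $o=y$ and $c\to o\to x$.

By (T4), we can therefore bring about $C$ from any configuration without changing $\Lambda_c$ or $\Lambda_x$. On $C$, all parents of $x$ show $\star$, and $x$ reports $\tau$. So $\tau$ is a function of $\Lambda_x$ on all configurations, and hence of $L_{cx}$. Claim 2 finishes this case.

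#### Step 4: Using an exit

Choose an exit $b$ of $(h,k)$. When $n\ge2$, choose $b=y$ if $y\leftrightarrow h$, and otherwise prefer a spouse exit. If $b\in\mathbf A$, then $n\ge2$ and $b\in\{y,m\}$ is a spouse exit. Put $\mathbf S=\mathbf A\cup\{b\}$. From now on, roots and ancestors refer to $G[\mathbf S]$.

Under $R_\varepsilon$, a bit $s$ equals $1$ with probability $\varepsilon$, the set $\mathbf A$ has law $Q_s$, and $b$ shows $s$. If $b\in\mathbf A$, this is an extra component of its value.

Again $R_\varepsilon=P^+$ for a base law $P\in\mathcal M(G[\mathbf S])$. The vertices $b,h$ share $s$ along their edge, each checked bit lies on its bidirected edge, and relays follow directed edges. Suppose that $R_\varepsilon$ has a realization in $G[\mathbf S]$.

**Case (a): $n=1$ and Pattern II.** The only parent of $m$ in $\mathbf S$ is $y$, and the only possible spouse of $y$ is $b$.

Take any configuration, and a second one with the same $(s,a)$ and a prescribed $r$. Copy $\Lambda_y$ from the second into the first. If $b$ is a parent exit, copy $\Lambda_b$ as well.

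This preserves $s$. For a parent exit, $b$ is a root and takes its value from the second configuration. For a spouse exit, $c$ is a root and $\Lambda_c$ is unchanged. The change also preserves $\Lambda_w$ and $\Lambda_m$. All parents of $w$ show $s$, so $a$ is preserved, and $y$ now shows the prescribed $r$. Hence, on all configurations,

$$a=f_m(0,\Lambda_m),\qquad s=f_m(0,\Lambda_m)\oplus f_m(1,\Lambda_m).$$

If $b$ is a parent exit, then $s$ is also a function of $\Lambda_b$. If $b$ is a spouse exit and a root, then $s$ is also a function of $\Lambda_b$ and of $\Lambda_c$. In both cases (T3) makes $s$ constant, a contradiction.

Otherwise $m$ is the only parent of $b$. Take a configuration with $s=0$ and vary $\Lambda_b$. By the display, $s=0$ and $X_m=a$ persist. So $b$ always shows $0$ at this value of $X_m$. But that value also occurs with $s=1$, a contradiction.

**Case (b): $n\ge2$, or $n=1$ and Pattern I.** Here $k$ is a root. Let $d$ be the vertex added by the last Check, so $d=h$ if $n\ge2$ and $d=w$ if $n=1$. It shows $(s,s\tau)$, where $\tau$ is the bit shown by $k$.

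The values of the parents of $b$ are independent of $s$. For $n\ge2$ these parents lie in $\mathbf A\setminus\{h\}$, and for $n=1$ the only possible parent is $m$.

**Claim 3.** *From any configuration we can reach $s=1$ by changing only $\Lambda_b$ (parent exit) or only $L_{hb}$ (spouse exit). For a spouse exit with $n=2$, this is asserted only for configurations with $\tau=0$.*

*Proof for a parent exit.* By (T4), it suffices to show that no spouse of $b$ is an ancestor of $b$. Ancestors of $b$ are not descendants of $h$. For $n=1$ this leaves only $m=k$, which is not a spouse of $b$.

For $n\ge2$ there is no spouse exit, so $h$ is not a spouse of $m$. Then (F1) and (F3) give $h\to m$. This leaves only $k$ and $\mathbf Y$, and among them only $y$ can be a spouse of $b$. By (F4), $y$ could be an ancestor of $b$ only as a parent, which bow-freeness then excludes.

*Proof for a spouse exit.* Now $h$ is a root. Fix the coordinates of $\Lambda_h$ other than $L_{hb}$ at their given values, and suppose that $s=0$ for every value of $L_{hb}$. Then $X_h$ is constant on the configurations with these coordinates.

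We show that, among these configurations, every value of $\Lambda_b$ occurs with one and the same value $z$ of $X_{Pa(b)}$. Then $b$ reports $s=0$ whenever its parents show $z$. This contradicts the independence noted above.

If no spouse of $b$ other than $h$ is an ancestor of $b$, we simply vary $\Lambda_b$. This covers $n=1$. For $n\ge2$ there are three cases.

- *$b=y$.* By (F4), its only other possible spouse is $m$, which has no children.

- *$b=m$.* Its parents lie in $\{c_2,\dots,c_{n-1},y\}$. By (F3) and (F4), varying $\Lambda_m$ does not affect these $c_j$. If $y\to m$, then $y$ has no spouse in $\mathbf S$, by (F4) and the choice of $b$. So (T4) restores $X_y$ by changing only $U_y$.

- *$b\notin\mathbf A$.* First suppose $b\leftrightarrow c_i$ with $1\le i<n$. For $i=1$, (F1) shows that $b$ has no parent in $\mathbf Y\cup\{m\}$. For $i\ge2$, (F2) makes $b$ a parent of $c_1,\dots,c_{i-1}$, and acyclicity and (F1) give the same conclusion. So all proper ancestors of $b$ lie in $\{c_j:j>i\}$. Taking the largest such $i$ shows that no spouse other than $h$ is an ancestor.

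  If there is no such $i$, then by (F4) the only remaining obstacle is $y\leftrightarrow b$ with $y\to m\to b$, in Pattern II. By (F1) and (F2), $b$ is then a parent of no $c_i$.

  We may assume that the gadget's input bit, shown by $c_1$, is $0$. For $n=2$ this is the hypothesis $\tau=0$. For $n\ge3$, apply (T4) to $c_1$. Its proper ancestors are its parents $c_3,\dots,c_n$, so $\Lambda_h$ is untouched.

  Now vary $\Lambda_b$. The values in $\mathbf A\setminus\{y,m\}$ are unchanged. As the input bit is $0$, $m$ shows the same bit $a$ as $w$, so $X_m$ is unchanged too. Finally, $y$ is not a parent of $b$. ∎

We deduce that $\tau$ is a function of $L_{dk}$. It is a function of $\Lambda_k$, since $k$ is a root.

Suppose first that $b$ is a parent exit or $d\ne h$. The change in Claim 3 touches neither $\Lambda_d$ nor $\Lambda_k$. When $s=1$, all parents of $d$ show $1$, and $d$ reports $\tau$. So $\tau$ is a function of $\Lambda_d$ on all configurations, and (T3) applies.

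Suppose instead that $b$ is a spouse exit and $d=h$. From any configuration with $\tau=0$, reach $s=1$ by changing $L_{hb}$. The root $h$ now shows $(1,0)$. It keeps this value when we change the coordinates of $\Lambda_k$ other than $L_{hk}$, so $\tau$ stays $0$. Thus the event $\{\tau=0\}$ depends only on $L_{hk}$.

Now apply Claim 2 to the probe that precedes the last Check, which is the trivial probe if $n=1$. The exceptional event is $\{s=1\}$. We conclude that $R_\varepsilon\notin\mathcal M(G[\mathbf S])$ for small $\varepsilon$.

Finally, in Pattern I, every vertex used lies in the district of $m$, except possibly a parent exit $b$. Such an exit is a parent of $h$ but not of $k$, and $X_h$ determines $X_b=s$. This proves Lemma 3. ∎

### A.5 Proof of Theorem 2

By Theorem 1, we may assume that $G$ and $H$ are reduced.

**S2 ⇒ S3.** The explicit DAGs have the same vertices and skeleton. Consider a V-structure $a\to v\leftarrow b$ in $D(G)$. If $v$ has a spouse, all its parents are the same in $D(H)$. Otherwise $a$ and $b$ are observed. If they are nonadjacent in $G$, the triple is an unshielded collider and is preserved. If $a\leftrightarrow b$, their parent sets are preserved, so both edges still point to $v$. The converse inclusion is symmetric.

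**S3 ⇒ S1.** Each model consists of the observed margins of the finite distributions that factorize according to its explicit DAG. These distributions are the same for Markov equivalent DAGs.

**S1 ⇒ S2.** Lemma 1 gives the adjacencies and unshielded colliders.

A base law from Lemma 3 lies in $\mathcal M(H[\mathbf S])$ by (T2), while its extension $P^+$ does not. Lemma 2 therefore gives two rules, which also hold with $G$ and $H$ exchanged.

- **(R1)** If $G$ has Pattern I, then $H$ has $m\leftrightarrow y$, and has neither $m\to w$ nor $y\to w$.
- **(R2)** If $G$ has Pattern II, then $H$ does not have $m\to w$. If moreover $H$ has $w\leftrightarrow m$, it has neither $y\to w$ nor $w\to y\leftarrow m$.

*The bidirected edges agree.* Suppose $u\leftrightarrow v$ in $G$ and $u\to v$ in $H$. Since $G$ is reduced, $u$ has a spouse $z\ne v$ or a parent $p\notin Pa(v)$. Every possibility is contradictory:

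| Relation in $G$ | Contradiction |
|---|---|
| $z$ or $p$ is not adjacent to $v$ | unshielded collider at $u$ |
| $z\leftrightarrow v$ | bidirected triangle |
| $z\to v$ | (R1) with $w=z$, $m=u$, $y=v$ |
| $v\to z$ | (R1) with $w=v$, $m=u$, $y=z$ |
| $p\leftrightarrow v$ | (R1) with $w=p$, $m=v$, $y=u$ |
| $v\to p$ | (R2) with $w=v$, $y=p$, $m=u$ |

By symmetry the bidirected edges agree. Rule (R2) then shows that $G$ and $H$ have the same occurrences of Pattern II.

*The parents of confounded vertices agree.* Suppose that $u$ has a spouse, $p\to u$ in $G$, and $u\to p$ in $H$. Let $z$ be any spouse of $u$.

The vertices $p,z$ are adjacent, as otherwise $G$ has an unshielded collider at $u$ that $H$ lacks. They are not spouses, by (R1) with $w=p$, $m=z$, $y=u$. An edge $z\to p$ in $G$, or $p\to z$ in $H$, would create Pattern II in only one diagram. So $p\to z$ in $G$ and $z\to p$ in $H$.

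By induction, every vertex of the district $\Delta$ of $u$ is a child of $p$ in $G$ and a parent of $p$ in $H$.

We next find a set $\mathbf S$ and a law $R\notin\mathcal M(G[\mathbf S])$.

- If $|\Delta|\ge3$, some vertex of $\Delta$ has two spouses. If they are joined by a directed edge, use Lemma 3 for Pattern I. Otherwise use the common-bit law on the three vertices.
- If $\Delta=\{u,v\}$, reducedness gives $b\in Pa(u)\setminus Pa(v)$ and $b'\in Pa(v)\setminus Pa(u)$. The edges $v\to b$ and $u\to b'$ together would close a cycle. So, by symmetry, we may assume that $b$ is not adjacent to $v$. Use the common-bit law on $\{b,u,v\}$.

In each case $\mathbf S\setminus\Delta$ has at most one vertex $b$. We have $b\ne p$, since $b$ is not a parent of all of $\Delta$. Also, $X_b$ is determined by $X_h$ for a neighbor $h\in\mathbf S\cap\Delta$.

In $H$, let the adjacent vertices $b,h$ generate their joint margin under $R$, if $b$ exists. Let all other vertices of $\mathbf S$ be independent and uniform. Call this law $R_0$. Its support contains that of $R$, and there the ratio $R/R_0$ is a function of $X_{\mathbf S\cap\Delta}$, which $p$ sees. Let $p$ show $1$ with probability proportional to this ratio. Given $X_p=1$, the law of $X_{\mathbf S}$ is $R$.

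By (T2), this joint law has a realization in $G[\mathbf S\cup\{p\}]$. There, only $b$ can be a parent or spouse of $p$. If $b\to p$, then $b$ has no parent or spouse in this subgraph. So the event $\{X_p=1\}$ depends only on $U_p$, $U_b$ and, if it exists, $L_{pb}$.

Conditioning on this event leaves all other latent variables independent, with their original laws. Absorb $L_{pb}$ into $U_b$, and substitute $X_p=1$ in the children of $p$. This realizes $R$ in $G[\mathbf S]$, a contradiction. ∎

Every law transferred between $G$ and $H$ in this proof has at most five values per variable. Theorem 1 holds for each fixed choice of state spaces, so Remark 1 follows.

### A.6 Proof of Theorem 3 and Corollary 1

In $D(G^*)$, a vertex with a latent parent has at least two parents, because $G^*$ is reduced. By bow-freeness, a latent parent is adjacent to none of the other parents. So every edge into such a vertex belongs to a V-structure.

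It follows that every DAG Markov equivalent to $D(G^*)$ is the explicit DAG of a reduced diagram. By Theorem 2, these are exactly the reduced diagrams equivalent to $G$. Reduction keeps all directed edges and creates no bidirected edges. This proves parts 2 and 3.

For part 1, suppose $\mathcal E$ contains $Z\to V\to T$ with $Z,T$ nonadjacent, and let $H$ be equivalent to $G$. Then $H^*$ contains $V\to T$. If $H$ does not, this edge was created by a replacement at $V$. After that replacement $V$ has no spouses and gains no parents, while $T$ loses no parents. Every parent of $V$ in $D(H^*)$ is then a parent of $T$, which contradicts the choice of $Z$.

Conversely, suppose $V\to T$ is invariant, so it is directed in $\mathcal E$. Assume that every parent of $V$ in $\mathcal E$ is adjacent to $T$. Then $V$ has no latent parent. Choose a member of the class in which $V$ has only its parents from $\mathcal E$. By acyclicity, they are all parents of $T$. Replacing $V\to T$ by $V\leftrightarrow T$ gives a diagram in which this edge is removable at $V$. That diagram is equivalent to $G$ by Theorem 1, contradicting invariance.

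For Corollary 1, note that $G$ is reduced and every vertex has a spouse. By S2, any equivalent $H$ has $H^*=G$. A replacement leaves some vertex without spouses, so no replacement took place, and $H=G$. ∎
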